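# WOULD THE CENSUS SELECT THE SAME VARIABLES? MINIMAX AGREEMENT AND SCAD IN SURVEY SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A survey-weighted fit with the smoothly clipped absolute deviation (SCAD) penalty stands in for the fit that a census would give. We ask how often the two can select the same variables. Consider a regular generalized linear model with $p$ covariates, at least one of them continuous, and a non-informative design whose inclusion probabilities and sampling fraction stay away from zero. Allow any sample and census selectors that share no randomization and that, uniformly in the other coefficients, drop null covariates and keep strong ones. Under one-in-$m$ systematic sampling, the best worst-case probability of agreement in the large-population limit is exactly $1/m$ times the expected maximum load of $m$ balls thrown into $p+1$ bins. A suitably tuned SCAD attains it. For general designs, including two-stage sampling, the optimum tends to the largest inclusion probability as $p$ grows. In contrast, a tuning parameter drawn at random in advance and used in both fits gives agreement with probability tending to one.

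KEY WORDS: Census Estimator, Maximum Load, Minimax, SCAD, Super-Population Model, Variable Selection.

## RÉSUMÉ

Avec quelle probabilité un échantillon et un recensement peuvent-ils retenir les mêmes variables? Nous considérons un modèle linéaire généralisé régulier à $p$ covariables, dont au moins une est continue, et un plan non informatif dont les probabilités d'inclusion et la fraction de sondage restent éloignées de zéro. Les deux règles ne partagent aucun aléa auxiliaire et doivent, uniformément, écarter les effets nuls et garder les effets forts. Pour un tirage systématique de pas $m$, la probabilité d'accord minimax asymptotique vaut $1/m$ fois la charge maximale moyenne de $m$ boules dans $p+1$ urnes. Un SCAD bien réglé l'atteint. Pour un plan général, elle tend vers la plus grande probabilité d'inclusion lorsque $p$ croît. Un paramètre de réglage commun, tiré au sort à l'avance, fait tendre la probabilité d'accord vers un.

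MOTS-CLÉS : Charge maximale; estimateur de recensement; minimax; modèle de super-population; SCAD; sélection des variables.

## 1. INTRODUCTION

The SCAD penalty of Fan and Li (2001) was brought to two-stage surveys by Xu, Chen and Mantel (2010). With a fixed fraction of the clusters sampled, they showed that the weighted estimator is consistent in selection and estimation, and noted that it therefore approaches its census version. Later work treats the choice of tuning parameter (Xu, Chen and Mantel 2013) and design-based oracle properties (Zhao, Haziza and Wu 2022). Oracle properties need the non-zero coefficients to be well separated from zero, and they do not hold uniformly (Leeb and Pötscher 2008). However, a survey has a more modest aim than finding the true model: it should report what a census would have reported. This aim makes sense for coefficients of any size. Moreover, the sample is part of the census, and the two selection rules may be designed together. How often can they be made to agree?

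The closest results that we know concern independent data sets. For learning and estimation problems with $p$ free coordinates, Chase, Moran and Yehudayoff (2023) and Dixon et al. (2023) found a topological barrier of $1/(p+1)$ to reproducing an output without shared randomness. Shared randomness removes the barrier (Impagliazzo et al. 2022). Sun and Melikechi (2026) bound the agreement of variable selectors across independent data sets under size and power constraints. These bounds do not cover a sample nested in its census. For nested data, Adrian, Soloff and Willett (2024) obtain stability under deletion of one observation by returning several models. The related problem of agreeing on one fair bit from partly erased coin tosses has also been studied (Yang 2007; O'Donnell and Wright 2012; Ivanisvili and Xie 2025).

In this article, we study the minimax agreement probability for non-informative designs and uniformly reliable selectors, under the regularity conditions of Section 3. We find it exactly for systematic sampling, for every $p$ and every sampling interval. The barrier $1/(p+1)$ is its limit as the sampling fraction vanishes. For general designs we find its limit as $p\to\infty$, and for fixed-size designs with comparable weights we find its order for all $p$. The exact result rests on an occupancy inequality that extends van der Waerden's bound for permanents.

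Section 2 defines the problem, and Section 3 states the results. Section 4 evaluates the formulas, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. THE FRAMEWORK OF SAMPLE-CENSUS AGREEMENT

### 2.1 Super-population model and SCAD

The records $Z_i=(y_i,\mathbf x_i)$, $i=1,\dots,N$, are independent copies of $(Y,\mathbf X)$. The law of $\mathbf X\in\mathbb R^p$ is fixed. Given $\mathbf X$, the response has density

$$f(Y;\theta)=c(Y)\exp\{\theta Y-b(\theta)\},\qquad \theta=\mathbf X^T\beta,\qquad \beta\in B=[-1,1]^p,$$

where $b$ is finite on $\mathbb R$. Throughout, the sample $S\subset\{1,\dots,N\}$ is drawn independently of the records. Write $\pi_i=P(i\in S)$, $w_i=1/\pi_i$ and $\tau_N=\max_i\pi_i$.

The sample-based SCAD estimator maximizes

$$Q_n(t)=\sum_{i\in S}w_i\log f(y_i;\mathbf x_i^Tt)-N\sum_{j=1}^p\phi_\lambda(|t_j|). \tag{1}$$

Here $\phi_\lambda(0)=0$ and $\phi'_\lambda(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ for a fixed $a>2$. The census-based estimator uses all units, with $w_i=1$. The selected model is the support of a maximizer. Ties are broken by a fixed rule, and the model is empty if no maximizer exists.

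### 2.2 Selectors and their agreement

A *census selector* $F$ maps $(Z_1,\dots,Z_N)$ to a subset of $\{1,\dots,p\}$. A *sample selector* $G$ does the same with $S$ and $(Z_i)_{i\in S}$. Both may depend on the design, but $F$ does not know which sample was drawn. Each may use its own independent randomization, such as bootstrap weights or cross-validation folds.

Two constant selectors can agree trivially, so we require some accuracy. The error of a selector is

$$\varepsilon(G)=\max_j\max\Big\{\sup_{\beta\in B:\,\beta_j=0}P_\beta(j\in G),\ \sup_{\beta\in B:\,|\beta_j|=1}P_\beta(j\notin G)\Big\}.$$

A sequence of selectors is *reliable* if its error tends to zero as $N\to\infty$. This asks nothing about a covariate with $0<|\beta_j|<1$. Unlike pointwise consistency, it is uniform in the other coefficients. Define

$$A(F,G)=\inf_{\beta\in B}P_\beta(F=G),\qquad V_p=\sup\ \liminf_{N\to\infty}A(F,G),$$

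where the supremum is over pairs of reliable sequences. The probability includes both the model and the design.

A sample selector is *neutral* if, under every $\beta$, its conditional law given $S=s$ is the same for all possible $s$. In an equal-probability design of fixed size, every rule that sees only the list of sampled records is neutral. We write $V_p^\circ$ for the supremum when $G$ must also be neutral. From now on, $k=p+1$.

## 3. MINIMAX PROPERTIES OF THE AGREEMENT

### 3.1 Sampling schemes and an occupancy inequality

In the two-stage scheme of Xu, Chen and Mantel (2010), there are $H$ clusters of sizes $N_h<L$. A simple random sample of $\gamma H$ clusters is taken, followed by $n_2$ units from each. Thus $\pi_i=\gamma n_2/N_h$ in cluster $h$.

For $m\ge2$, call a design *$m$-resolvable* if it can be carried out by partitioning the population into $m$ groups, possibly at random, and then choosing one group uniformly. We call it *systematic* when the partition is non-random, as in one-in-$m$ systematic sampling of units or clusters.

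The two-stage scheme is resolvable when the clusters have a common size $N_1$ and both $1/\gamma$ and $N_1/n_2$ are integers. To see this, split the clusters at random into $1/\gamma$ equal classes, and split each cluster at random into numbered parts of size $n_2$. A group consists of the parts with one number in one class.

Let $M(m,k)$ be the expected number of balls in the fullest bin when $m$ balls fall independently and uniformly into $k$ bins. The following lemma handles balls with different laws.

**Lemma 1.** *Let $m\ge2$ balls fall independently into a finite set of bins, with laws $r_1,\dots,r_m$. Suppose that $m^{-1}\sum_i r_i(\omega)\le1/k$ for every bin $\omega$. Then the maximum load is stochastically no larger than that of $m$ uniform balls in $k$ bins. In particular, its mean is at most $M(m,k)$.*

With $k$ balls and $k$ bins, the probability of maximum load one is the permanent of a doubly stochastic matrix. Lemma 1 then reduces to van der Waerden's lower bound $k!/k^k$. We derive the lemma from theorems of Gurvits (2009) and Brändén and Huh (2020).

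### 3.2 The optimal agreement probability

Our upper bounds hold for every $N$. For the lower bounds we use the following conditions.

C1. The function $b''$ is positive and bounded, $E\|\mathbf X\|^2<\infty$, and $E\mathbf X\mathbf X^T$ is positive definite.

C2. The first covariate has a continuous distribution function.

C3. For some $c_0>0$, we always have $\pi_i\ge c_0$ and $|S|\ge c_0N$. Also, $\tau_N\to\tau$.

Condition C1 covers logistic and normal linear regression. Condition C3 holds in the two-stage scheme whenever $\tau_N$ converges.

**Theorem 1.** *Consider an $m$-resolvable design.*

*(a) Suppose that the design is systematic or that $G$ is neutral. If $\varepsilon(G)\le1/k$, then $A(F,G)\le M(m,k)/m$ for every $F$ and every $N$.*

*(b) Under C1–C3, a systematic design has*

$$V_p=\frac{M(m,p+1)}{m}.$$

*(c) Under C1–C3, if the groups have equal sizes, then*

$$(1-e^{-1})\frac{M(m,k)}m\le V_p^\circ\le\frac{M(m,k)}m .$$

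*If in addition $m=2$, then $V_p^\circ=(p+2)/(2p+2)$.*

**Remark 1.** The value in (b) tends to $1/(p+1)$ as $m\to\infty$, and to the sampling fraction $1/m$ as $p\to\infty$. The next theorem extends the second limit to designs with arbitrary joint inclusion probabilities.

**Theorem 2.** *Consider any design independent of the records.*

*(a) If $\varepsilon(F)\le1/k$, then $A(F,G)\le\tau_N+2/\log_2k$ for every $G$ and every $N$.*

*(b) Under C1–C3,*

$$\tau+\frac{1-\tau}{p+1}\le V_p\le\tau+\frac{2}{\log_2(p+1)}.$$

*Hence $V_p\to\tau$ as $p\to\infty$.*

**Remark 2.** In the two-stage scheme, $\tau_N=\gamma n_2/\min_hN_h$. If one person is taken per dwelling and some dwelling has a single resident, the limit is the primary sampling fraction $\gamma$.

**Corollary 1.** *Assume C1–C3. Suppose that the sample has a non-random size $n$ and that $\tau_N\le C_0n/N$. Then*

$$V_p\asymp\frac1k+\frac{\tau\log k}{\log(2+\tau k\log k)},$$

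*where the implied constants depend only on $C_0$. The two-stage scheme qualifies with $C_0=L$.*

### 3.3 Attainment by SCAD

Fix an ordering of the units before sampling. Let $i^*$ be the first sampled unit, and put $v_i=P(i^*=i)$. With $\Phi$ the standard normal distribution function, give unit $i$ the tuning parameter

$$\lambda_i=N^{-(1+U_i)/8},\qquad U_i=\Phi(x_{i1}). \tag{2}$$

Let $G$ be the model chosen by sample-based SCAD at $\lambda_{i^*}$. Let $\hat J_N(\lambda)$ be the model chosen by census-based SCAD at $\lambda$, and let $F$ be a model $\omega$ that maximizes

$$\sum_i v_i\,1\{\hat J_N(\lambda_i)=\omega\}.$$

Thus the census takes a weighted vote among models on its own solution path. Using the first available record to coordinate two computations is the idea behind min-hashing (Broder 1997).

For a law $r$ on $k$ bins and independent $\xi_i\sim r$, define

$$\Psi(v;r)=E\max_\omega\sum_i v_i1\{\xi_i=\omega\}.$$

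Write $\Psi(v)$ when $r$ is uniform.

**Theorem 3.** *Under C1–C3, these two selectors are reliable, and $A(F,G)\ge\Psi(v)-o(1)$. At every fixed $\beta\in B$, with probability tending to one, each SCAD fit selects the true model and equals the corresponding unpenalized fit on that model.*

All lower bounds in Section 3.2 come from Theorem 3 with a suitable ordering.

**Remark 3.** Suppose instead that a single uniform $U$ is drawn in advance and that both fits use $\lambda=N^{-(1+U)/8}$. Under C1 and C3, they then agree with probability tending to one, uniformly over $B$ (see A.4). This is the random threshold device of Impagliazzo et al. (2022), applied to SCAD. By Theorems 1 and 2, reliable rules based on the data alone cannot in general replace that common draw.

A non-random tuning parameter can do much worse than the optimum.

**Proposition 1.** *Let $Y=\mathbf X^T\beta+e$, where $(\mathbf X,e)$ is standard normal. Let the design satisfy C3 and be either the two-stage scheme or an equal-probability design of fixed size. Suppose that $N/\sum_i\pi_i^{-1}\to\rho^2$, with $\rho>0$. Take non-random $\lambda_-\le\lambda_+$ with $\sqrt N\lambda_-\to\infty$ and $\lambda_+\to0$.*

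*(a) Sample-based and census-based SCAD are reliable for any data-driven $\lambda\in[\lambda_-,\lambda_+]$.*

*(b) If both use the same non-random $\lambda$ in this range, their probability of agreement at $\beta=(\lambda,\dots,\lambda)^T$ tends to*

$$\left(\frac12+\frac{\arcsin\rho}{\pi}\right)^p. \tag{3}$$

**Remark 4.** In this model, part (a) brings tuning by BIC, cross-validation or the bootstrap over $[\lambda_-,\lambda_+]$ within our framework. We do not claim that those methods are reliable for correlated covariates.

## 4. NUMERICAL STUDIES

Summing the tail probabilities of the maximum load gives

$$M(2,k)=1+\frac1k,\qquad M(3,k)=1+\frac{3k-1}{k^2},\qquad M(4,k)=1+\frac{6k^2-7k+4}{k^3}.$$

Table 1 compares Theorem 1(b) with (3) under systematic sampling with equal groups, where $\rho^2=1/m$. The entries are evaluations of the limiting formulas. We include $p=39$, the number of candidate covariates in the hypertension study of Xu, Chen and Mantel (2010).

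**Table 1: Limiting probability that sample and census select the same model**

| Sampling fraction | Rule | $p=1$ | $p=5$ | $p=39$ |
|---|---|---|---|---|
| 1/2 | Minimax | .750 | .583 | .513 |
| | Non-random $\lambda$ | .750 | .237 | $1.3\times10^{-5}$ |
| 1/3 | Minimax | .750 | .491 | .358 |
| | Non-random $\lambda$ | .696 | .163 | $7.2\times10^{-7}$ |
| 1/4 | Minimax | .688 | .456 | .286 |
| | Non-random $\lambda$ | .667 | .132 | $1.4\times10^{-7}$ |

At $p=39$ the optimum is already close to the sampling fraction, while agreement under a non-random $\lambda$ can be almost impossible.

## 5. CONCLUDING REMARKS

For a non-informative design and many covariates, the largest inclusion probability is essentially the best guarantee that reliable sample and census selectors can offer of agreeing, unless they share a randomization. SCAD attains this guarantee without losing its oracle property. If agreement matters, the tuning parameter can be drawn at random and published with the design.

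These are worst-case statements, and the least favourable coefficients may vary with $N$. Rule (2) serves to prove attainability; its convergence may be slow, and we make no claim about its small-sample performance. We have not determined the exact value for the two-stage scheme at finite $p$, apart from the half-sample case in Theorem 1(c). Informative designs also remain open.

## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

A polynomial with non-negative coefficients is *strongly log-concave* if it and all its iterated partial derivatives are zero or log-concave on the positive orthant. We use three known facts about homogeneous polynomials.

1. Let $\mathcal I$ be a set of multi-indices of degree $m$ with the following exchange property: if $\alpha,\alpha'\in\mathcal I$ and $\alpha_i>\alpha_i'$, then $\alpha-e_i+e_j\in\mathcal I$ for some $j$ with $\alpha_j<\alpha'_j$. Then $\sum_{\alpha\in\mathcal I}z^\alpha/\alpha!$ is strongly log-concave (Brändén and Huh 2020, Theorems 2.30 and 3.10).
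2. A linear substitution with non-negative coefficients preserves strong log-concavity (Brändén and Huh 2020, Theorems 2.10 and 2.30).
3. If $q$ is strongly log-concave of degree $m$ in $m$ variables, its coefficient of $x_1\cdots x_m$ is at least $(m!/m^m)\inf_{x>0}q(x)/\prod_ix_i$ (Gurvits 2009, Theorem 3.5 of the arXiv version).

Put $\bar r=m^{-1}\sum_ir_i$ and discard the bins with $\bar r=0$. At least $k$ bins remain. Fix an integer $t\ge m/k$; for smaller $t$ the uniform maximum load always exceeds $t$. Define

$$\mathcal P(z)=\sum_{|\alpha|=m,\ \max_\omega\alpha_\omega\le t}\frac{m!}{\alpha!}z^\alpha,\qquad q(x)=\mathcal P\Big(\sum_ix_ir_i\Big).$$

The index set has the exchange property, so both polynomials are strongly log-concave.

The polynomial $\mathcal P$ sums $z_{\omega_1}\cdots z_{\omega_m}$ over all allocations with maximum load at most $t$. Hence the coefficient of $x_1\cdots x_m$ in $q$ is $m!$ times the probability that our maximum load is at most $t$. The corresponding uniform probability is $\mathcal P(u)$, where $u=(1/k,\dots,1/k,0,\dots,0)$. By fact 3, it suffices to prove

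$$q(x)\ge m^m\,\mathcal P(u)\prod_ix_i\qquad\text{for all }x>0. \tag{4}$$

Fix $x$ and let $y=\sum_ix_ir_i$. Lay intervals of lengths $\bar r(\omega)$ along $[0,1]$ in decreasing order of $y_\omega/\bar r(\omega)$. Cut $[0,1]$ into $k$ equal cells, and let $T_{\omega l}$ be the fraction of interval $\omega$ lying in cell $l$. Set $z_l=\sum_\omega y_\omega T_{\omega l}$, and pad $z$ with zeros.

Then $z_1+\dots+z_j$ is the integral over $[0,j/k]$ of the non-increasing step function with values $y_\omega/\bar r(\omega)$. Any $j$ of the intervals have total length at most $j/k$. So this integral is at least the sum of any $j$ entries of $y$. The totals of $y$ and $z$ agree, and therefore $z$ majorizes $y$. Thus $y$ is a convex combination of permutations of $z$. Since $\mathcal P$ is symmetric and log-concave, $q(x)=\mathcal P(y)\ge\mathcal P(z)$.

Let $\alpha$ be the load vector of $m$ uniform balls in $k$ bins, conditioned on maximum load at most $t$. By symmetry $E\alpha_l=m/k$, and Jensen's inequality gives

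$$\frac{\mathcal P(z)}{\mathcal P(u)}=E\prod_{l=1}^k(kz_l)^{\alpha_l}\ge\prod_{l=1}^k(kz_l)^{m/k}. \tag{5}$$

Finally, $z_l=\sum_is_{il}x_i$ with $s_{il}=\sum_\omega r_i(\omega)T_{\omega l}$. These numbers satisfy $\sum_ls_{il}=1$ and $\sum_is_{il}=m/k$. The weighted arithmetic-geometric mean inequality gives $kz_l\ge m\prod_ix_i^{ks_{il}/m}$. The right side of (5) is therefore at least $m^m\prod_ix_i$, which proves (4). ∎

### A.2 The upper bounds

The next lemma adapts the topological argument of Chase, Moran and Yehudayoff (2023) and Dixon et al. (2023).

**Lemma 2.** *If a sample or census selector $G$ has $\varepsilon(G)\le1/k$, then for some $\beta\in[0,1]^p$ every model $\omega$ has $P_\beta(G=\omega)\le1/k$.*

*Proof.* Lebesgue's covering theorem states that if finitely many relatively open sets cover $[0,1]^p$ and none meets two opposite faces, then some point lies in $p+1$ of them (see Hurewicz and Wallman 1941).

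The sets $O_\omega=\{\beta\in[0,1]^p:P_\beta(G=\omega)>1/k\}$ are relatively open, because these probabilities are continuous by Scheffé's lemma. If $j\in\omega$, then $O_\omega$ misses the face $\beta_j=0$. If $j\notin\omega$, it misses the face $\beta_j=1$. If the sets covered the cube, then at some $\beta$ there would be $k$ distinct models each of probability above $1/k$. This is impossible. ∎

**Proof of Theorem 1(a).** Take $\beta$ from Lemma 2 for $G$. Run $G$ on each of the $m$ groups, with independent randomizations, to obtain $G_1,\dots,G_m$. Disjoint subsamples are used similarly in stability selection (Meinshausen and Bühlmann 2010). We have

$$P_\beta(F=G)=\frac1mE\sum_{l=1}^m1\{G_l=F\}\le\frac1mE\max_\omega\#\{l:G_l=\omega\}.$$

Given the partition, the $G_l$ are independent. The average of their conditional laws is the law of $G$, either because the partition is non-random or because $G$ is neutral. Lemma 1 now gives the bound. ∎

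**Proof of Theorem 2(a).** Take $\beta$ from Lemma 2 for $F$. Start with each model in its own class, and merge two classes whenever their total probability under $F$ is at most $1/k$. At the end, every class has probability at most $1/k$, and any two have total probability above $1/k$. So fewer than $2k$ classes remain. Let $F'$ and $G'$ be the classes of $F$ and $G$, and put $\alpha=P_\beta(F'=G')\ge A(F,G)$. We may assume $\alpha>0$.

We use the argument behind Shearer's inequality (Chung et al. 1986). Write $I$ for mutual information. For $i\notin T$, independence gives $I(F';Z_i\mid Z_T)=I(F',Z_T;Z_i)$, which increases with $T$. By the chain rule, every fixed set $s$ satisfies

$$I(F';Z_s)\le\sum_{i\in s}I(F';Z_i\mid Z_1,\dots,Z_{i-1}).$$

The sample and the randomization of $G$ are independent of $(F',Z_1,\dots,Z_N)$. Averaging over $S$ therefore gives

$$I(F';G')\le I(F';Z_S\mid S)\le\tau_NI(F';Z_1,\dots,Z_N)\le\tau_N\log(2k).$$

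Under the product of the laws of $F'$ and $G'$, agreement has probability at most $1/k$. Apply data processing for relative entropy to the indicator of agreement. With $h$ the binary entropy, this yields $I(F';G')\ge\alpha\log k-h(\alpha)$. Hence

$$\alpha\log k-h(\alpha)\le\tau_N\log(2k). \tag{6}$$

Since $h\le\log2$ and $\tau_N\le1$, the claim follows. ∎

### A.3 Two lemmas for the lower bounds

Put $J(\lambda)=\{j:|\beta_j|>\lambda\}$. Given $R>1$, call $\lambda$ *clear* if no $|\beta_j|$ lies in $(\lambda/R,R\lambda)$.

**Lemma 3.** *Under C1 and C3, there are a constant $R$ and events $E_{N,\beta}$ with $\inf_{\beta\in B}P_\beta(E_{N,\beta})\to1$ on which the following holds. For every clear $\lambda\in[N^{-1/4},N^{-1/8}]$, criterion (1) has a maximizer. Every local maximizer has support $J(\lambda)$ and maximizes the unpenalized criterion on that model. The same is true for the census.*

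*Proof.* Let $\ell(t)=-N^{-1}\sum_{i\in S}w_i\log f(y_i;\mathbf x_i^Tt)$, a convex function. For suitable constants $0<\kappa\le K$, the following hold with probability tending to one uniformly in $\beta$:

$$\|\nabla\ell(\beta)\|\le N^{-1/3},\qquad \kappa I_p\preceq\nabla^2\ell(t)\preceq KI_p\quad\text{for }\|t-\beta\|\le1. \tag{7}$$

Indeed, given $S$, the score terms are independent and centred. So $E\|\nabla\ell(\beta)\|^2\le(\sup b'')E\|\mathbf X\|^2/(c_0N)$, and Chebyshev's inequality gives the first bound. The upper Hessian bound follows from $w_i\le1/c_0$ and the law of large numbers.

For the lower bound, choose $T$ such that $E[\mathbf X\mathbf X^T1\{\|\mathbf X\|\le T\}]$ is positive definite. When $\|\mathbf x_i\|\le T$, we have $|\mathbf x_i^Tt|\le T(\sqrt p+1)$, and $b''$ has a positive minimum on this range. Now use $w_i\ge1$, $|S|\ge c_0N$ and the law of large numbers given $S$.

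Assume (7) and let $N$ be large. For $d=\|t-\beta\|>0$, convexity gives

$$\{\nabla\ell(t)-\nabla\ell(\beta)\}^T(t-\beta)/d\ge\kappa\min(d,1). \tag{8}$$

Thus $\ell$ is coercive, and (1) has a maximizer. Any local maximizer $\hat t$ satisfies

$$|\partial_j\ell(\hat t)|\le\lambda\ \text{ for all }j,\qquad \partial_j\ell(\hat t)=-\operatorname{sign}(\hat t_j)\phi'_\lambda(|\hat t_j|)\ \text{ if }\hat t_j\ne0. \tag{9}$$

By (7)–(9), $\|\hat t-\beta\|\le C_1\lambda$ with $C_1=2\sqrt p/\kappa$. Take $R>C_1+a$. For $j\in J=J(\lambda)$ we then have $|\hat t_j|>a\lambda$, so $\partial_j\ell(\hat t)=0$.

Let $\beta^\circ$ equal $\beta$ on $J$ and zero elsewhere. Since $\lambda$ is clear, $\|\beta^\circ-\beta\|\le\sqrt p\,\lambda/R$. For large $N$ this gives $\|\nabla\ell(\beta^\circ)\|\le C_2\lambda/R$, with $C_2=1+K\sqrt p$. Put $\Delta=\hat t-\beta^\circ$. By (9), $\nabla\ell(\hat t)^T\Delta\le0$, and so

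$$\kappa\|\Delta\|^2\le\{\nabla\ell(\hat t)-\nabla\ell(\beta^\circ)\}^T\Delta\le C_2\lambda\|\Delta\|/R.$$

It follows that $\|\Delta\|\le C_2\lambda/(\kappa R)$ and $\|\nabla\ell(\hat t)\|\le C_2(1+K/\kappa)\lambda/R$. Choose $R$ so large that both bounds are below $\lambda$. If $\hat t_j\ne0$ for some $j\notin J$, then $|\hat t_j|<\lambda$, and (9) forces $|\partial_j\ell(\hat t)|=\lambda$. This is a contradiction.

Hence the support is $J$. The derivatives of $\ell$ vanish on $J$, so $\hat t$ is the unpenalized fit on that model. The census is the case $\pi_i=1$. We intersect the two events and take the larger $R$. ∎

**Lemma 4.** *For every probability vector $v=(v_1,\dots,v_N)$, every law $r$ on $k$ bins and every $m\le N$,*

$$\Psi(v;r)\ge\Psi(v)\ge\max\Big\{v_1+\frac{1-v_1}k,\ (v_1+\dots+v_m)\frac{M(m,k)}m\Big\}.$$

*Proof.* The first inequality is a weighted form of a classical Schur-convexity property of the multinomial law (Rinott 1973). Take two bins with probabilities $r_1>r_2$. Condition on the set of balls falling in their union and on the bins of all other balls. The maximum load is then $\psi(W)$ for an even convex function $\psi$. Here $W=\sum v_i\sigma_i$ is summed over that set, and the $\sigma_i$ are independent signs with mean $\mu=(r_1-r_2)/(r_1+r_2)$. With $W_i=W-v_i\sigma_i$,

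$$\frac{d}{d\mu}E\psi(W)=\frac12\sum_iE\{\psi(W_i+v_i)-\psi(W_i-v_i)\}.$$

The expression in braces is odd and non-decreasing in $W_i$. Its mean is zero at $\mu=0$, and $W_i$ increases stochastically with $\mu$. So the derivative is non-negative for $\mu\ge0$, and averaging two bin probabilities cannot increase $\Psi(v;r)$. A minimizer $r$ with the smallest sum of squares must therefore be uniform.

For the second inequality, the bin containing the first ball has expected load $v_1+(1-v_1)/k$. Also, on non-negative vectors, $\Psi$ is non-decreasing, symmetric, convex and homogeneous. Deleting $v_{m+1},v_{m+2},\dots$ and averaging $v_1,\dots,v_m$ therefore cannot increase it. This gives the other term. ∎

### A.4 Proof of Theorem 3 and Remark 3

If $\lambda_i$ is not clear, then $U_i$ lies in one of at most $p$ intervals of length $16\log R/\log N$. By C2 the distribution function of $U_i$ is uniformly continuous. So this event has probability $o(1)$, uniformly in $\beta$ and $i$. All error terms below are uniform in $\beta$.

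The models $\xi_i=J(\lambda_i)$ are independent and identically distributed. They take at most $k$ values, because the sets $J(\lambda)$ are nested. Define

$$D=\sum_iv_i1\{\hat J_N(\lambda_i)\ne\xi_i\}.$$

Lemma 3 holds simultaneously for all clear $\lambda$, and $i^*$ is independent of the records. Hence $P_\beta(G\ne\xi_{i^*})=o(1)$ and $E_\beta D=o(1)$. By the definition of $F$,

$$\sum_iv_i1\{\xi_i=F\}\ge\max_\omega\sum_iv_i1\{\xi_i=\omega\}-2D. \tag{10}$$

The left side has expectation $P_\beta(F=\xi_{i^*})$. Lemma 4 now gives $P_\beta(F=G)\ge\Psi(v)-o(1)$.

Every $\xi_i$ omits the covariates with $\beta_j=0$ and contains those with $|\beta_j|=1$. Thus $G$ is reliable. The right side of (10) is at least $1/k-2D$. So, with probability tending to one, $F$ equals some $\xi_i$, and $F$ is reliable too.

At a fixed $\beta$ and for large $N$, every $\lambda\in[N^{-1/4},N^{-1/8}]$ is clear and $J(\lambda)$ is the true model. Lemma 3 gives the last assertion of the theorem.

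In Remark 3, the common $\lambda$ is clear with probability at least $1-16p\log R/\log N$. When it is clear and $E_{N,\beta}$ occurs, both fits select $J(\lambda)$. ∎

### A.5 Completion of Theorems 1 and 2, and proof of Corollary 1

The upper bounds in the two theorems follow from A.2. For the lower bounds we apply Theorem 3 and Lemma 4 with three orderings.

For Theorem 1(b), list one unit from each group first. Then $v_1=\dots=v_m=1/m$, and $\Psi(v)=M(m,k)/m$.

For Theorem 2(b), list first a unit with the largest inclusion probability, so that $v_1=\tau_N$.

For a design of fixed size $n$, a uniformly chosen set of $m$ units misses $S$ with probability at most $(1-n/N)^m$. Some particular set does at least as well. Listing it first gives

$$\Psi(v)\ge(1-e^{-mn/N})M(m,k)/m. \tag{11}$$

In Theorem 1(c), $mn=N$. The selector $G$ is neutral, since the weights are equal and it uses only the ordered list of sampled records. This proves the general lower bound. When $m=2$, the second ordering gives $1/2+1/(2k)=M(2,k)/2$.

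For Corollary 1, put $s=\tau k\log k$. The stated order is $\{1+s/\log(2+s)\}/k$.

*Upper bound.* In (6), use $h(\alpha)\le\alpha\log(e/\alpha)$ and $\log(2k)\le2\log k$. With $u=k\alpha$ and $s_N=\tau_Nk\log k$, we get $u\log(u/e)\le2s_N$. Hence either $u\le e\sqrt{2+s_N}$ or $u\le4s_N/\log(2+s_N)$. Both bounds are at most an absolute constant times $1+s_N/\log(2+s_N)$. Now let $N\to\infty$.

*Lower bound.* Take $m=\lceil1/\tau\rceil$. By (11), $V_p\ge(1-e^{-1/C_0})M/m$, where $M=M(m,k)\ge\max(1,m/k)$. It remains to verify a standard occupancy estimate. Put

$$s'=\frac{k\log k}m\in[s/2,s],\qquad t=\Big\lfloor\frac{\log k}{4\log(2+s')}\Big\rfloor.$$

We claim that $M\ge t/2$, and may assume $t>\max(1,m/k)$. Then $s'\le k$, so $m\ge\log k\ge t$. A given bin receives exactly $t$ balls with probability at least

$$\Big(\frac m{tk}\Big)^t\Big(1-\frac1k\Big)^m\ge\Big(\frac m{4tk}\Big)^t\ge(2+s')^{-2t}\ge k^{-1/2}.$$

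The joint distribution function of multinomial counts is at most the product of its marginals (Mallows 1968). So all loads are below $t$ with probability at most $(1-k^{-1/2})^k\le1/e$, which proves the claim. Thus $3M\ge t+1$, and

$$\frac Mm\ge\frac1k\max\Big\{1,\frac{s'}{12\log(2+s')}\Big\}.$$

This has the required order. ∎

### A.6 Proof of Proposition 1

In both designs,

$$N^{-1}\sum_{i\in S}w_i=1+O_p(N^{-1/2}),\qquad N^{-1}\sum_{i\in S}w_i^2\to_p\rho^{-2}.$$

For an equal-probability design of fixed size the sums are non-random. In the two-stage scheme they are sums of bounded cluster values over a simple random sample of clusters.

Put $\hat\Sigma=N^{-1}\sum_{i\in S}w_i\mathbf x_i\mathbf x_i^T=I_p+O_p(N^{-1/2})$ and $\eta=N^{-1}\sum_{i\in S}w_i\mathbf x_ie_i=O_p(N^{-1/2})$. Their laws do not depend on $\beta$, and $\nabla\ell(t)=\hat\Sigma(t-\beta)-\eta$. With probability tending to one, $\hat\Sigma$ is positive definite and a maximizer $\hat t$ exists. By (9), $\|\hat t-\beta\|=O_p(\lambda_+)$. Therefore, uniformly in $\beta$ and $\lambda$,

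$$z:=\hat t-\nabla\ell(\hat t)=\beta+\eta-(\hat\Sigma-I_p)(\hat t-\beta)=\beta+\eta+o_p(N^{-1/2}).$$

If $\hat t_j=0$, then (9) gives $|z_j|\le\lambda$. Otherwise it gives $|z_j|=|\hat t_j|+\phi'_\lambda(|\hat t_j|)>\lambda$. Thus covariate $j$ is selected exactly when $|z_j|>\lambda$. The same holds for the census, with $\eta'=N^{-1}\sum_{i=1}^N\mathbf x_ie_i$ in place of $\eta$. This proves (a).

Apply the Lindeberg central limit theorem given $S$. The $p$ pairs $\sqrt N(\eta_j,\eta_j')$ converge to independent centred normal pairs with variances $\rho^{-2}$ and $1$ and covariance $1$. Each pair has correlation $\rho$. At $\beta_j=\lambda$, with probability tending to one, the signs of $\eta_j$ and $\eta'_j$ determine the two selections. A centred normal pair with correlation $\rho$ has equal signs with probability $1/2+(\arcsin\rho)/\pi$, which proves (b). ∎
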